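# The value and the cost of gaps in summaries of event sequences

Claude

*Autonomous unpublished manuscript*

A segmental grouping summarizes an event sequence by segmenting its timeline and grouping the event types within each segment. Kiernan and Terzi allow such a summary to leave up to $G$ of the $n$ timestamps undescribed. We ask how much these gaps save, where they go, and how hard they are to place.

Consider a stationary source with independent entries and a fixed number of event types. Its rates are fixed in $(0,1)$, are not all $1/2$, and take $\ell$ distinct values. If $G=n^{\gamma+o(1)}$ with $\gamma<1$ and $G/\ln n\to\infty$, each gap asymptotically saves the *Rényi entropy of order* $(\ell+\gamma)/(\ell+1)$. The optimal summary then has $\Theta(G/\ln n)$ segments, although the source never changes. Linear budgets produce $\Theta(n/\ln^2 n)$ segments. We determine the constants in both cases. If gaps are priced instead of budgeted, the spurious segments disappear at a sharp critical price.

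For arbitrary sequences given as lists of events, we show that optimal gap placement is NP-hard, even with one event type. A summary within any additive error $\varepsilon$ can nevertheless be found in time polynomial in $1/\varepsilon$, $\log n$ and the numbers of events and event types, for every budget.

Categories and Subject Descriptors: H.2.8 [**Database Management**]: Database Applications—*Data mining*; E.4 [**Coding and Information Theory**]: Data compaction and compression

General Terms: Algorithms, Theory

Additional Key Words and Phrases: event sequences, summarization, gaps, Rényi entropy

## 1. INTRODUCTION

Logs often contain periods that an analyst would rather set aside than model. The summaries of [Kiernan and Terzi 2009] provide for this with a budget of *gaps*, that is, timestamps that belong to no segment. The summary is still chosen by minimizing description length, and it can be computed in $O(Gn^2m^2)$ time for $m$ event types.

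An analyst who sets such a budget faces three questions.

**Value:** How much shorter does each gap make the summary?

**Meaning:** Does a run of gaps indicate that something happened there?

**Cost:** Without gaps, the running time depends on the number of events rather than on $n$. Is this still true with gaps? The logs of [Kiernan and Terzi 2009] have a few thousand events and $n>10^{10}$.

One might expect that, on data with no anomalies, the budget is spent in one place and each gap saves the Shannon entropy of a timestamp. Every further run of gaps requires a new segment, and segments are expensive. We show that this expectation fails. The optimal summary splits its budget among a large number of chance fluctuations.

**Example 1.** *Let a single event type occur independently with probability $0.05$ at each timestamp, so that the entropy is $0.199$ nats per timestamp. As $n\to\infty$, the optimal summary without gaps has one segment. With $G=\sqrt n$ it has about $0.040\sqrt n/\ln n$ segments, separated by runs of gaps of mean length about $25\ln n$. Events have frequency $0.099$ in these runs, and each gap saves $0.263$ nats. With $G=n/2$ the summary has about $0.051\,n/\ln^2 n$ segments.*

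### 1.1 Problem Statement and Approach

We keep the encoding and the gap problem of [Kiernan and Terzi 2009] unchanged.

—For stationary sources with fixed rates, we find the saving and the number of segments of the optimal summary. Theorem 1 treats budgets $n^{\gamma+o(1)}$ with $\gamma<1$ that grow faster than $\ln n$, and also describes the omitted data. Theorem 2 treats linear budgets.

—For arbitrary sequences with $N$ events, we find a summary within $\varepsilon$ nats of the optimum that respects the budget exactly. For $m\le\sqrt N$ this takes $\tilde O(N^3/\varepsilon^2)$ time (Theorem 3). Error $1/n$ is NP-hard when timestamps are written in binary (Theorem 4).

—With a price per gap instead of a budget, the problem is exactly solvable in $O(N^2m^2)$ time. For the same stationary sources, the critical price is the Rényi entropy of order $\ell/(\ell+1)$ (Theorem 5).

The probabilistic upper bounds come from one exponential-moment estimate over all summaries at once. The algorithm rests on the fact that a budget forces at most one boundary away from the events.

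### 1.2 Roadmap

Section 2 discusses related work and Section 3 fixes notation. Section 4 analyzes optimal summaries of random sequences. Section 5 gives the algorithm and the hardness result. Section 6 treats priced gaps, and Section 7 concludes.

## 2. RELATED WORK

Gaps and overlaps were added to segmental groupings in [Kiernan and Terzi 2009]. Later work models dependencies between segments [Wang et al. 2010]; see [Galbrun 2022] for a survey. We know of no analysis of what the gaps do, and of no improvement on the $O(Gn^2m^2)$ bound.

The closest probabilistic results concern high-scoring runs in random sequences. The best window of logarithmic length is described by [Erdős and Rényi 1970], and the exponent that governs high-scoring runs by [Karlin and Altschul 1990]. Our lower bound in Theorem 1 is an Erdős–Rényi construction, and our parameter $\theta$ plays the role of the Karlin–Altschul exponent. Selecting several runs with a penalty per run is studied in [Csűrös 2004].

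In that line of work the score of each position is fixed in advance. Here every segment refits its groups and rates, and the optimizer can choose boundaries to exploit this. Our upper bounds cover these choices. Lemma 3 is a random-walk form of the classical formula for Brownian motion regulated at two barriers [Harrison 1985], which is related to truncated variation [Łochowski 2011].

Rényi entropies are known to govern exponential moments of code lengths [Campbell 1965] and moments of guessing times [Arıkan 1996]. In our problem the objective is an ordinary description length, and the order is determined by the budget and the number of groups.

Consistency of penalized segmentation without gaps goes back to [Yao 1988]. Outliers have been removed from histograms under a budget [Jagadish et al. 1999] and handled in change-point detection by capping their loss [Fearnhead and Rigaill 2019]. In those models, unlike ours, an outlier does not end a segment.

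Our algorithm rounds costs as in approximation schemes for restricted shortest paths [Hassin 1992]. The idea of rounding more coarsely on edges that skip more vertices is taken from that literature [Ashvinkumar et al. 2025].

## 3. PRELIMINARIES

Logarithms are natural, so lengths are in nats. An event sequence is a binary $m\times n$ array $\mathbf S$ with columns $\mathbf S_t$, where $n\ge 2$. A *local model* partitions the $m$ types into groups and gives each group a rate in $[0,1]$. Entries are modeled as independent Bernoulli variables with these rates. Following [Kiernan and Terzi 2009], an interval $I$ used as a segment costs

$$
w(I)=\ln n+m\ln m+\min_{L}\big\{\,|L|\ln(nm)-\ln\Pr(\mathbf S[I]\mid L)\,\big\},
$$

where $L$ ranges over local models and $|L|$ is the number of groups. Their `Local-DP` algorithm evaluates $w(I)$ in $O(m^2)$ time from the event counts in $I$.

Keeping the local model fixed gives two facts that we use repeatedly. First, $w$ is monotone: $w(I')\le w(I)$ for $I'\subseteq I$. Second, cutting a segment in two raises the cost by $O(m\ln(nm))$.

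A *summary* $M$ is a family of $k(M)$ disjoint intervals, its segments. Its cost is $\mathrm{TL}(M)=\sum_{I\in M}w(I)$. A timestamp in no segment is a *gap*, and $u(M)$ is the number of gaps. A maximal run of gaps is a *hole*.

**Problem 1.** *(G-SUMMARIZATION) Given $\mathbf S$ and $G$, find a summary that attains $\mathrm{OPT}(G)=\min\{\mathrm{TL}(M):u(M)\le G\}$.*

Kiernan and Terzi also define a variant with a budget of overlaps, in which every segment pays for all of its timestamps. That variant needs no separate treatment.

**Observation 1.** *Overlaps never reduce the optimal cost.*

**Proof.** Order the segments by left endpoint and remove from each the timestamps covered by earlier ones. What remains of each segment is an interval or is empty, and $w$ is monotone. □

## 4. OPTIMAL SUMMARIES OF RANDOM SEQUENCES

### 4.1 The Source and Two Estimates

In this section $m$ is fixed and $n\to\infty$. The columns are independent with law $P$, under which type $i$ occurs independently with a fixed probability $p_i\in(0,1)$. The $p_i$ take $\ell$ distinct values and are not all $1/2$. We write *whp* for "with probability tending to one". For random quantities, $o(\cdot)$ and limits are in probability. The constants $C,c>0$ may change from line to line.

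Let $\sigma(x)=-\ln P(x)$ and $\sigma_t=\sigma(\mathbf S_t)$, and put

$$
\psi(\theta)=\ln \mathbb E\,e^{\theta\sigma}=\ln\sum_xP(x)^{1-\theta}.
$$

This function is strictly convex. The Shannon entropy of $P$ is $H=\psi'(0)$, and the variance of $\sigma$ is $v=\psi''(0)>0$. For $\alpha=1-\theta\in(0,1)$, the *Rényi entropy* is $H_\alpha=\psi(\theta)/\theta$. It decreases strictly to $H$ as $\alpha\uparrow1$. The law $P_\alpha\propto P^\alpha$ satisfies

$$
\mathbb E_{P_\alpha}\sigma=\psi'(\theta),\qquad D_\alpha:=\mathrm{KL}(P_\alpha\|P)=\theta\psi'(\theta)-\psi(\theta)>0 .
$$

We measure summaries against the true source. Put $y(I)=\sum_{t\in I}\sigma_t-w(I)$ and

$$
V(M)=\sum_{t=1}^n\sigma_t-\mathrm{TL}(M)=\sum_{I\in M}y(I)+\sum_{t\text{ a gap}}\sigma_t .
$$

Minimizing TL is the same as maximizing $V$. Let $\kappa=(1+\ell)\ln n$. Using the true groups and rates on $I$ gives

$$
y(I)\ge-\kappa-(m+\ell)\ln m. \tag{1}
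$$

The first lemma limits what a segment can gain by using another model.

**Lemma 1.** *There are functions $\Gamma(I),\Gamma'(I)$ of $\mathbf S[I]$ such that*

$$y(I)\le\max\{\Gamma(I)-\kappa,\ \Gamma'(I)-2\ln n\}.$$

*For each $\theta\in(0,1)$ they satisfy $\mathbb Ee^{\theta\Gamma(I)}\le C$ and $\mathbb Ee^{\theta\Gamma'(I)}\le Ce^{-c|I|}$, uniformly in $n$ and $I$.*

**Proof.** Let $\hat p_i$ be the frequency of type $i$ in $I$, and let $\Gamma=|I|\sum_i\mathrm{KL}(\hat p_i\|p_i)$. The $m$ summands are independent, and by the Chernoff bound each exceeds $z$ with probability at most $2e^{-z}$. Hence $\mathbb Ee^{\theta\Gamma}\le C$ for every $\theta<1$.

A model with rates $r_i$ has log-likelihood ratio $\Gamma-|I|\sum_i\mathrm{KL}(\hat p_i\|r_i)$ against $P$. If it has at least $\ell$ groups, its description costs at least $\kappa$. This gives the first term. For $\ell=1$ there is no other case, and we set $\Gamma'=-\infty$.

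A model with fewer than $\ell$ groups costs at least $2\ln n$ and gives the same rate to two types whose true rates differ. Let $\Delta$ be the least distance between distinct true rates, and let $\mathcal E$ be the event that $|\hat p_i-p_i|\le\Delta/4$ for all $i$. On $\mathcal E$, Pinsker's inequality gives $\sum_i\mathrm{KL}(\hat p_i\|r_i)\ge\Delta^2/4$. We may therefore take $\Gamma'=\Gamma-\mathbf 1_{\mathcal E}|I|\Delta^2/4$. Off $\mathcal E$, the same inequality gives $\Gamma\ge|I|\Delta^2/8$. For $\theta<\theta'<1$ we obtain

$$
\mathbb Ee^{\theta\Gamma'}\le e^{-\theta|I|\Delta^2/4}\,\mathbb Ee^{\theta\Gamma}+e^{-(\theta'-\theta)|I|\Delta^2/8}\,\mathbb Ee^{\theta'\Gamma}.\qquad\square
$$

The second lemma controls all summaries simultaneously.

**Lemma 2.** *Let $Y(I)$ be a function of $\mathbf S[I]$ with $\mathbb Ee^{Y(I)}\le C(n^{-a}+n^{-b}e^{-c|I|})$, where $a,b>0$ are constants. Let $f$ be a fixed function of a column. Whp, every summary $M$ satisfies*

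$$
\sum_{I\in M}Y(I)+\sum_{t\text{ a gap}}f(\mathbf S_t)\le B
$$

*in each of the following cases:*

*(i) $\mathbb Ee^{f}<1$, $B\to\infty$ and $n^{1-a}=o(B)$;*

*(ii) $f=0$ and $B=n^{1-\epsilon}$, where $\epsilon=\min\{a,b,1\}/3$.*

**Proof.** A summary with $k$ segments is determined by their lengths and by the lengths of the $k+1$ possibly empty runs of gaps around them. These lengths sum to $n$. Put $s=B/(2n)$ and

$$
\Phi=\sum_{j\ge0}(e^{-s}\mathbb Ee^f)^j,\qquad
\Psi=\sum_{j\ge1}C(n^{-a}+n^{-b}e^{-cj})e^{-sj}=O(n^{-a}/s+n^{-b}).
$$

Let $\Sigma(M)$ be the left side of the claimed inequality. Disjoint intervals are independent, so

$$
\sum_M\mathbb Ee^{\Sigma(M)}\le e^{sn}\sum_{k\ge0}\Phi^{k+1}\Psi^k .
$$

In case (i), $\Phi=O(1)$. In case (ii), $\Phi=O(n^\epsilon)$. In both cases $\Phi\Psi\to0$, so the sum is eventually at most $2\Phi e^{B/2}$. By Markov's inequality the failure probability is at most $2\Phi e^{-B/2}\to0$. □

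### 4.2 Sublinear Budgets

**Theorem 1.** *Under the assumptions of Section 4.1, suppose $G/\ln n\to\infty$ and $\ln G/\ln n\to\gamma\in[0,1)$. Let $\alpha=(\ell+\gamma)/(\ell+1)$. Then*

$$
\mathrm{OPT}(0)-\mathrm{OPT}(G)=(H_\alpha+o(1))\,G .
$$

*In every optimal summary, the number of segments and the number of holes are both*

$$
(1+o(1))\,\frac{D_\alpha}{1-\gamma}\cdot\frac{G}{\ln n},
$$

*and each column pattern $x$ occurs at $(P_\alpha(x)+o(1))G$ gaps. The statements about optimal summaries also hold for feasible summaries of cost $\mathrm{OPT}(G)+o(G)$.*

**Proof.** Put $\theta_0=1-\alpha=(1-\gamma)/(1+\ell)$.

*Upper bound.* Fix $\theta\in(0,1)$, $\eta>0$, a function $g$ of a column, and a real number $\tau$ with

$$\tau<2\theta\quad\text{and}\quad\tau<(\theta-\theta_0)(1+\ell).$$

Write $\psi_g(\theta)=\ln\mathbb Ee^{\theta\sigma+g}$. Apply Lemma 2(i) with

$$Y=\theta y+\tau\ln n,\qquad f=\theta\sigma+g-\psi_g(\theta)-\eta,\qquad B=\eta G.$$

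Its hypotheses follow from Lemma 1, with $a=\theta(1+\ell)-\tau>1-\gamma$ and $b=2\theta-\tau$. Whp, every $M$ satisfies

$$
\theta V(M)+\tau k(M)\ln n+\sum_{t\text{ a gap}}g(\mathbf S_t)\le u(M)\big(\psi_g(\theta)+\eta\big)+\eta G. \tag{2}
$$

Take $\tau=0$ and $g=0$, and let $\theta\downarrow\theta_0$ and $\eta\downarrow0$. Uniformly over summaries with $u(M)\le G$,

$$
V(M)\le H_\alpha u(M)+o(G). \tag{3}
$$

Together with (1), this shows that $\mathrm{OPT}(0)=\sum_t\sigma_t+o(G)$.

*Lower bound.* Fix a small $\eta>0$ and cut the timeline into blocks of length

$$q=\lfloor(1-\gamma-\eta)\ln n/D_\alpha\rfloor.$$

Call a block *surprising* if its mean value of $\sigma_t$ is within $q^{-1/4}$ of $\psi'(\theta_0)$. Under $P_\alpha$ a block is surprising with probability tending to one. On a surprising block, the likelihood ratio of $P$ to $P_\alpha$ is $e^{-q(D_\alpha+o(1))}$. The number of surprising blocks is therefore binomial with mean $n^{\gamma+\eta+o(1)}$. Whp it is at least $j=\lfloor G/q\rfloor$, and $j\to\infty$.

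Turn $j$ surprising blocks into gaps, and make each remaining run a segment. By (1),

$$
V\ge jq\big(\psi'(\theta_0)-o(1)\big)-(j+1)\big(\kappa+O(1)\big)
=G\Big(\psi'(\theta_0)-\frac{(1+\ell)D_\alpha}{1-\gamma-\eta}-o(1)\Big).
$$

As $\eta\downarrow0$, the bracket tends to $\psi'(\theta_0)-D_\alpha/\theta_0=H_\alpha$. This proves the first claim.

*Segments.* Let $M$ be feasible with $V(M)\ge(H_\alpha-o(1))G$. Since $\psi(\theta)>0$, inequality (2) with $g=0$ gives

$$
\tau\,\frac{k(M)\ln n}{G}\le\psi(\theta)-\theta H_\alpha+o(1).
$$

The right side, apart from the $o(1)$ term, vanishes at $\theta_0$ and has derivative $D_\alpha/\theta_0$ there. Let $\tau\uparrow(\theta-\theta_0)(1+\ell)$, and then let $\theta\to\theta_0$ from each side. We get

$$\frac{k(M)\ln n}{G}\to\frac{D_\alpha}{\theta_0(1+\ell)}=\frac{D_\alpha}{1-\gamma}.$$

*Patterns.* Let $u_x$ be the number of gaps with pattern $x$. In (2) take $\tau=0$ and $g=\zeta\mathbf 1_x$, with $|\zeta|$ small enough that $\psi_g(\theta_0)>0$. Letting $\theta\downarrow\theta_0$ gives

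$$\zeta u_x/G\le\psi_g(\theta_0)-\psi(\theta_0)+o(1).$$

The derivative of $\psi_g(\theta_0)$ at $\zeta=0$ is $P_\alpha(x)$. Using both signs of $\zeta$, we get $u_x/G\to P_\alpha(x)$.

*Holes.* The number $h$ of holes is at most $k(M)+1$. For the reverse bound, fix $a>1-\gamma$ and use Lemma 2(i) with

$$Y=-a\ln n,\qquad f=\theta_0\sigma-\psi(\theta_0)-\eta,\qquad B=\eta G.$$

Apply it to the summary whose segments are the at most $h+1$ maximal runs covered by $M$. By the pattern frequencies just proved,

$$(D_\alpha-\eta-o(1))G\le a(h+1)\ln n+\eta G.$$

Now let $a\downarrow1-\gamma$ and $\eta\downarrow0$. □

The theorem also tells us where the gaps go when the source does change.

**Corollary 1.** *Let $G$ be as in Theorem 1. Let $\mathbf S$ consist of a fixed number of independent stationary pieces of length $\Theta(n)$. Suppose piece $j$ has a source $P^{(j)}$ as in Section 4.1, with $\ell_j$ distinct rates, and put $\alpha_j=(\ell_j+\gamma)/(\ell_j+1)$. Then*

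$$\frac{\mathrm{OPT}(0)-\mathrm{OPT}(G)}{G}\to\max_jH_{\alpha_j}(P^{(j)}).$$

*If a single piece attains the maximum, every optimal summary places all but $o(G)$ of its gaps in that piece.*

**Proof.** Cutting a summary at the ends of the pieces raises its cost by $O(\ln n)=o(G)$. The proofs of (3) and of the lower bound apply within each piece. Sum (3) over the pieces, and use the lower bound in the best one. □

### 4.3 Linear Budgets

For linear budgets the Rényi order tends to one, and the effect appears in the second-order term. Define

$$
Z=\frac{nv}{2\kappa},\qquad \beta(x)=\frac{x}{e^x-1},\quad \beta(0)=1 .
$$

The function $\beta$ is strictly convex, and $\beta'$ increases from $-1$ to $0$.

**Lemma 3.** *Fix $x\in\mathbb R$, $b>0$ and $\zeta\in(0,1]$. Put $d=xv/(2\kappa)$ and $X_t=\sigma_t-H-d$, and let $K=(b+o(1))\kappa$ be deterministic. On a given interval of $\zeta n+O(1)$ timestamps, let $R$ be the maximum over subsets $U$ of*

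$$\sum_{t\in U}X_t-K\cdot(\text{number of runs of }U).$$

*Then $R=(\zeta\beta(bx)/b+o(1))Z$.*

**Proof.** Number the timestamps of the interval $1,\dots,n'$. Let $R_t$ be the maximum for the first $t$ of them, and put

$$W_t=\max_{0\le s\le t}\Big(R_s+\sum_{s<i\le t}X_i\Big)-R_t.$$

Considering whether a run ends at $t$ gives $R_t=\max\{R_{t-1},\,R_{t-1}+W_{t-1}+X_t-K\}$. Hence

$$
R_t-R_{t-1}=e_t^+,\qquad W_t=W_{t-1}+X_t-e_t^++e_t^-\in[0,K],
$$

where $e_t^+=(W_{t-1}+X_t-K)_+$ and $e_t^-=(-W_{t-1}-X_t)_+$. The variables $X_t$ and $e_t^\pm$ are bounded by a constant.

Choose $F$ with

$$F'(z)=\frac{e^{2dz/v}-1}{e^{2dK/v}-1},$$

or with $F'(z)=z/K$ if $d=0$. Then $F'(0)=0$, $F'(K)=1$, and

$$\tfrac v2F''-dF'=r,\qquad\text{where } r=\frac{v}{2K}\,\beta(2dK/v).$$

Within constant distance of $[0,K]$, the first three derivatives of $F$ are $O(1)$, $O(1/\kappa)$ and $O(1/\kappa^2)$. Taylor's formula gives

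$$
\begin{aligned}
\mathbb E\big[F(W_{t-1}+X_t)-F(W_{t-1})\mid \mathbf S_1,\dots,\mathbf S_{t-1}\big]&=r+O(\kappa^{-2}),\\
F(W_t)-F(W_{t-1}+X_t)&=-e_t^++O\big((e_t^++e_t^-)/\kappa\big).
\end{aligned}
$$

Sum over $t$. The increments of $F$ telescope to $O(\kappa)$, and the martingale terms contribute $O(\sqrt n)$ in probability. Also

$$\sum_te_t^-=R+W_{n'}-\sum_tX_t=R+O(n/\kappa)$$

in probability. Therefore $(1+O(1/\kappa))R=n'r+o(n/\kappa)$, which is the claim. □

**Theorem 2.** *Under the assumptions of Section 4.1, let $G=\lfloor\rho n\rfloor$ with $\rho\in(0,1)$ fixed. Put $\varphi(\rho)=\min_x(\rho x+\beta(x))$. Then*

$$
\mathrm{OPT}(0)-\mathrm{OPT}(G)=HG+(\varphi(\rho)+o(1))\frac{nv}{2\kappa},
$$

*and every optimal summary has $(\varphi(\rho)+o(1))\,nv/(2\kappa^2)$ segments.*

The minimizer $x_\rho$ solves $\beta'(x_\rho)=-\rho$, and $\varphi(\rho)=\big((x_\rho/2)/\sinh(x_\rho/2)\big)^2$. The largest value is $\varphi(1/2)=1$.

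**Proof.** Applying (1) and (3) with the budget $\lfloor\sqrt n\rfloor$ gives $\mathrm{OPT}(0)=\sum_t\sigma_t+o(Z)$. It therefore suffices to study $V$. Write $\varphi=\varphi(\rho)$.

*Upper bound.* Fix $|\tau|<1/(1+\ell)$ and $0<b<1-\tau$. Define $X_t$ and $d$ as in Lemma 3 with $x=x_\rho/b$, and write $X(I)=\sum_{t\in I}X_t$. For a small constant $\theta>0$ let

$$
Y(I)=\theta\big(y(I)+\tau\kappa-\max\{-b\kappa,X(I)\}\big).
$$

By Lemma 1,

$$
e^{Y(I)}\le e^{\theta\Gamma(I)}e^{-\theta(1-\tau-b)\kappa}+n^{-\theta}e^{\theta\Gamma'(I)-\theta X(I)} .
$$

Hölder's inequality and Hoeffding's lemma bound the expectation of the last exponential by

$$
\big(\mathbb Ee^{\Gamma'(I)/2}\big)^{2\theta}\big(\mathbb Ee^{-\theta X(I)/(1-2\theta)}\big)^{1-2\theta}
\le C\exp\big((-2c\theta+|d|\theta+C\theta^2)|I|\big).
$$

This decays exponentially in $|I|$ when $\theta$ is small and $n$ is large. Lemma 2(ii) now gives, whp for all $M$,

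$$
\sum_{I\in M}(y(I)+\tau\kappa)\le\sum_{I\in M}\max\{-b\kappa,X(I)\}+o(Z).
$$

Let $U$ consist of the gaps of $M$ and of the segments with $X(I)>-b\kappa$. If $k'$ segments remain, then $U$ has at most $k'+1$ runs. Since $H+d>0$ for large $n$, every $M$ with $u(M)\le G$ satisfies

$$
V(M)+\tau\kappa k(M)\le(H+d)G+\sum_{t\in U}X_t-b\kappa k'+o(Z).
$$

By Lemma 3, the right side is at most $HG+(\varphi/b+o(1))Z$. Letting $b\uparrow1-\tau$ yields

$$
V(M)+\tau\kappa k(M)\le HG+\Big(\frac{\varphi}{1-\tau}+o(1)\Big)Z. \tag{4}
$$

*Lower bound.* Fix a small $\eta>0$. Let $U$ attain the maximum in Lemma 3 on the interval $(\eta n,n]$, with $x=x_\rho$ and $K=\kappa+(m+\ell)\ln m$. The same set is a candidate for every other value $x'$, so

$$
(1-\eta)\beta(x')\ge(1-\eta)\beta(x_\rho)-(x'-x_\rho)|U|/n-o(1).
$$

Letting $x'\to x_\rho$ from each side gives $|U|/n\to(1-\eta)\rho$. Thus $0\le G-|U|\le\eta n$ whp.

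Take as gaps the set $U$ and the first $G-|U|$ timestamps, and make each remaining run a segment. By the maximal inequality for sums, those first timestamps contribute at least $-(\eta|x_\rho|+o(1))Z$ to $\sum X_t$. Using (1) and Lemma 3,

$$
V\ge HG+\big(\rho x_\rho+(1-\eta)\beta(x_\rho)-\eta|x_\rho|-o(1)\big)Z .
$$

Letting $\eta\downarrow0$ matches (4) at $\tau=0$.

*Segments.* For an optimal $M$, inequality (4) now gives $\tau\kappa k(M)/Z\le\varphi\tau/(1-\tau)+o(1)$. Let $\tau\to0$ from each side. □

## 5. ALGORITHMS

From here on $\mathbf S$ is arbitrary. It is given as a list of $N\ge1$ events, with timestamps in binary. We count arithmetic operations and logarithms at unit cost. The notation $\tilde O$ hides factors polylogarithmic in $n$, $m$ and $1/\varepsilon$.

### 5.1 Where the Boundaries Lie

Write intervals as $(s,t]$, and call the endpoints of segments and holes *boundaries*. The *anchors* are $0$, $n$, and the numbers $t-1$ and $t$ for every timestamp $t$ that has an event. List them as $t_0<\dots<t_r$, where $r\le2N+1$. A summary is *anchored* if all its boundaries are anchors.

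The next proposition extends the boundary restriction of [Kiernan and Terzi 2009, Proposition 1] to gaps. We allow a boundary on either side of an event.

**Proposition 1.** *Problem 1 has an optimal solution with at most one boundary that is not an anchor. If there is such a boundary, it separates a segment from a hole.*

**Proof.** Take an optimal solution with the fewest non-anchor boundaries, and hold its local models fixed. A non-anchor boundary lies between two empty columns, so the pieces on both sides pay a finite amount per empty column. Sliding the boundary changes the cost and the number of gaps linearly, until it reaches an anchor or another boundary.

If the boundary separates two segments, sliding it leaves the number of gaps unchanged, and one direction does not increase the cost.

If two non-anchor boundaries each separate a segment from a hole, slide both at unit speed, in directions that keep the number of gaps constant. When they bound the same piece, they move in parallel. Again, one of the two opposite choices does not increase the cost.

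In either case, continue until a boundary reaches an anchor or a piece vanishes. Deleting a vanished piece does not increase the cost. We obtain an optimal solution with fewer non-anchor boundaries, a contradiction. □

### 5.2 The `Gap-DP` Algorithm

The algorithm indexes its tables by cost rather than by budget. Let $\bar w=w((0,n])$. Using one group shows that

$$\mathrm{OPT}(G)\le\bar w=O((N+m)\ln(nm)).$$

Fix $\varepsilon\in(0,1]$ and put $\delta=\varepsilon/(8r)$.

For integers $0\le z\le\lceil(\bar w+\varepsilon)/\delta\rceil$, the entry $F[j,z]$ records the number of gaps of a stored summary of $(0,t_j]$ whose cost is at most $z\delta$. Set $F[0,z]=0$. For $j>0$, let $F[j,z]$ be the least of the following values, whenever they are defined:

—$F[j,z-1]$;

—$F[j-1,z]+t_j-t_{j-1}$;

—$F[i,z']$, where $i<j$, the level $z'$ is a multiple of $j-i$, and $z'+\lceil w((t_i,t_j])/\delta\rceil=z$.

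Compute a table $F'$ for suffixes in the same way. The first candidate solution is the entry $F[r,z]\le G$ with the least $z$.

Further candidates account for the exceptional boundary. For each $i$ and each pair $z_1,z_2$ of multiples of $\varepsilon/8$ in $[0,\bar w+\varepsilon]$, do the following.

1. Find by binary search the largest $s>t_i$ with $w((t_i,s])\le z_2$, if one exists. Let $t_j$ be the first anchor that is at least $s$.
2. Join the prefix stored at $F[i,z_1/\delta]$, the segment $(t_i,s]$ and the gaps $(s,t_j]$.
3. Append the lowest-level entry of $F'[j,\cdot]$ that keeps the number of gaps at most $G$, if one exists.

Repeat this with time reversed. Output the candidate with the smallest recorded cost bound.

**Theorem 3.** *For every $\mathbf S$, $G$ and $\varepsilon\in(0,1]$, `Gap-DP` returns a summary with at most $G$ gaps and cost at most $\mathrm{OPT}(G)+\varepsilon$. Its running time is*

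$$
\tilde O\big(N(N+m)m^2/\varepsilon+N(N+m)^2/\varepsilon^2\big).
$$

**Proof.** Every candidate is feasible, and its recorded bound is at least its cost.

Follow an anchored summary of a prefix through the table. A segment $(t_i,t_j]$ loses at most $j-i-1$ levels in reaching a multiple of $j-i$, and less than one level to the ceiling. The total loss is at most $r\delta=\varepsilon/8$. So every anchored summary of cost at most $\bar w+\varepsilon/2$ is matched by an entry with no more gaps and a cost bound at most $\varepsilon/8$ higher. The same holds for suffixes.

Take the optimal solution of Proposition 1. If it is anchored, we are done. Otherwise, by symmetry, it contains a segment $(t_i,s^*]$ followed by gaps up to at least the next anchor $t_{j^*}$. Let $z_2$ be the cost of this segment, rounded up to a multiple of $\varepsilon/8$. Step 1 then finds some $s\ge s^*$.

If $s>t_{j^*}$, extend the segment to $t_{j^*}$. By monotonicity, this gives a feasible anchored summary of cost at most $\mathrm{OPT}(G)+\varepsilon/8$, and the first candidate suffices.

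If $s\le t_{j^*}$, then $j=j^*$. A suitable $z_1$ matches the optimal prefix within $\varepsilon/4$, and the optimal suffix is matched within $\varepsilon/8$. No part uses more gaps than in the optimal solution, and the total error is at most $\varepsilon/2$.

The tables have $O(r\bar w/\varepsilon)$ levels, and a pair $i<j$ uses only every $(j-i)$-th level. Filling them therefore takes $\tilde O(r^2\bar w/\varepsilon)$ time. The algorithm evaluates $w$ a total of $\tilde O(r^2+r\bar w/\varepsilon)$ times, each in $\tilde O(m^2)$ time using prefix counts at the anchors. Steps 2 and 3 take $\tilde O(r\bar w^2/\varepsilon^2)$ time in all, using binary search in $F'$. □

### 5.3 Hardness of the Exact Problem

The $O(Gn^2m^2)$ algorithm is polynomial in the size of the array, but exponential in the length of a list of events. The next theorem shows that no exact algorithm is polynomial in that length unless P = NP. For the same reason, $1/\varepsilon$ in Theorem 3 cannot be replaced by $\log(1/\varepsilon)$.

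**Theorem 4.** *For sequences given as lists of events with binary timestamps, computing $\mathrm{OPT}(G)$ within additive error $1/n$ is NP-hard, even when $m=1$.*

**Proof.** We reduce from the following NP-complete problem [Garey and Johnson 1979, SP12]. Given positive integers $a_1,\dots,a_q$ with sum $A$, is there a set of exactly $q/2$ of them with sum $A/2$? We may assume that $q\ge10$ and that $q$ and $A$ are even.

Let $z=\lceil C_0\ln(qA)\rceil$ for a large constant $C_0$. Put

$$b_i=zA+a_i,\qquad b^*=\tfrac12\sum_ib_i,\qquad v_i=b_i/A\in(z,z+1].$$

The answer is yes exactly when some subset of the $b_i$ sums to $b^*$.

*Construction.* Let $J=20q$ and $\Omega=qJ+1$. The timeline consists of $q$ *walls* alternating with $q$ *stretches*, beginning with a wall. A wall is a run of $J$ events. Stretch $i$ has an integer length $L_i$ within $1$ of $e^{v_i-1}$. It contains one event, at its $(\Omega b_i)$-th timestamp. The budget is $G=qJ+\Omega b^*$.

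There are $O(q^2)$ events, and all numbers have polynomially many bits. For large $C_0$ we have $G\le e^{z/2}$, $J\le e^{z/4}$ and $z+1\le\ln n\le1.1z$.

For $m=1$, a segment of length $L$ with $j$ events costs $2\ln n$ plus the data cost

$$j\ln\frac Lj+(L-j)\ln\frac{L}{L-j}.$$

The data cost is nondecreasing in both $j$ and $L-j$. For $j=1$ it equals $\ln L+1+O(1/L)$. If in addition $L_i-G\le L\le L_i$, it is within $1/(10qA)$ of $v_i$.

*Yes instances.* Suppose $\sum_{i\in Q}b_i=b^*$. Take as gaps all the walls and the first $\Omega b_i$ timestamps of each stretch $i\in Q$. Make the rest of each stretch one segment. This uses exactly $G$ gaps and costs at most

$$
2q\ln n+(b^*+0.1)/A. \tag{5}
$$

*No instances.* Let $M$ be feasible. We show that it costs at least $2q\ln n+(b^*+0.9)/A$. This number is below $4qz$, so we may assume $\mathrm{TL}(M)\le4qz$. Then $M$ has at most $2q$ segments.

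Each stretch therefore has a segment that covers at least $(L_i-G)/(2q)\ge e^{z/2}$ of its timestamps. Choose one and call it the *main* segment of the stretch. If a main segment contained a whole wall, its data cost would be at least $J\ln(e^{z/2}/J)\ge5qz$. So each main segment meets only its own stretch. Any other segment meets at most two stretches, since otherwise it would contain a whole stretch.

Let $Q$ be the set of stretches whose first $\Omega b_i$ timestamps are all gaps. Since $G<\Omega(b^*+1)$ and the instance is a no instance, $\sum_{i\in Q}b_i\le b^*-1$. Consider a stretch $i\notin Q$.

—If it meets only its main segment, that segment contains its event and at least $L_i-G$ of its timestamps. The data cost of the segment is then at least $v_i-1/(10qA)$.

—Otherwise it meets a segment that is not main. Charge to it half of that segment's fixed cost, namely $\ln n\ge v_i$.

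No cost is charged twice. Adding the fixed costs of the main segments gives

$$
\mathrm{TL}(M)\ge2q\ln n+\sum_{i\notin Q}v_i-\frac{0.1}{A}\ge2q\ln n+\frac{b^*+0.9}{A}.
$$

This exceeds (5) by $0.8/A>2/n$. □

## 6. EXTENSION TO PRICED GAPS

Instead of setting a budget, one can charge $\lambda\ge0$ nats per gap and minimize $\mathrm{TL}(M)+\lambda u(M)$. This removes the hardness. If the price is high enough, it also removes the spurious segments.

**Theorem 5.** *For every sequence and price, a minimizer of $\mathrm{TL}+\lambda u$ can be found in $O(N^2m^2)$ time. Under the assumptions of Section 4.1, let $\lambda$ be fixed and put $\lambda^*=H_{\ell/(\ell+1)}$.*

*(a) If $\lambda>\lambda^*$, then whp every minimizer has exactly one segment.*

*(b) If $H<\lambda<\lambda^*$, then every minimizer has $n^{\gamma+o(1)}$ segments, where $\gamma\in(0,1)$ solves $H_{(\ell+\gamma)/(\ell+1)}=\lambda$.*

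**Proof.** Without a budget, every boundary in the proof of Proposition 1 can slide on its own. Some minimizer is therefore anchored. It is a shortest path on the anchors, which needs $O(N^2)$ evaluations of $w$.

(a) Choose $\theta\in(1/(1+\ell),1)$ with $\psi(\theta)<\theta\lambda$. Put $A=Ce^{-\theta\kappa}$, so that $nA\to0$. By Lemma 1 and independence,

$$
\mathbb Ee^{\theta(V(M)-\lambda u(M))}\le e^{-cu(M)}\prod_{I\in M}\big(A+Cn^{-2\theta}e^{-c|I|}\big).
$$

Expand the product and sum over all $M$ with $k(M)\ne1$.

In a term with no factor $A$, the exponentials multiply to $e^{-cn}$. Extract $e^{-cn/2}$ and sum the rest over all lengths, as in Lemma 2. These terms total $O(e^{-cn/2})$.

In any other term, mark one segment that takes the factor $A$. Its length is determined by the other lengths. With $\Phi=\sum_{j\ge0}e^{-cj}$, these terms total at most

$$
\sum_{k\ge2}kA\,\Phi^{k+1}\big(nA+C\Phi n^{-2\theta}\big)^{k-1}=o(A).
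$$

By (1), the summary with one segment and no gaps has $e^{\theta V}\ge cA$. Markov's inequality shows that whp it beats every summary with $k(M)\neq1$.

(b) Let $M$ be a minimizer and fix $0<\gamma'<\gamma<\gamma''<1$. Choose $\theta$ strictly between $(1-\gamma'')/(1+\ell)$ and $(1-\gamma)/(1+\ell)$. Then $f=\theta(\sigma-\lambda)$ satisfies $\mathbb Ee^f<1$.

Theorem 1 with $G=\lfloor n^{\gamma'}\rfloor$ shows that whp $V(M)-\lambda u(M)\ge cn^{\gamma'}$. Lemma 2(i) with $Y=\theta y-2\ln n$ and $B=\ln n$ gives

$$\theta\big(V(M)-\lambda u(M)\big)\le(2k(M)+1)\ln n.$$

Hence $k(M)\ge n^{\gamma'-o(1)}$.

Next apply Lemma 2(i) with $Y=\theta y+\tau\ln n$ and $B=n^{\gamma''}$, for a small constant $\tau>0$. Since $V(M)-\lambda u(M)\ge0$, it gives $\tau k(M)\ln n\le n^{\gamma''}$. Finally, let $\gamma'$ and $\gamma''$ tend to $\gamma$. □

The proof of (a) also shows that the optimal summary without gaps has one segment whp, as stated in Example 1. The spurious segments in Theorems 1 and 2 are therefore caused by the budget.

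When all types share one rate, the critical price is the Rényi entropy of order $1/2$. Every source of Section 4.1 has $\lambda^*<m\ln2$. Charging one bit per omitted entry is thus above the threshold for all of them, and it requires no knowledge of the rates.

## 7. CONCLUSIONS

On a stationary source with fixed rates, an optimal summary spends a gap budget on chance fluctuations. For the sublinear budgets of Theorem 1, each gap saves a Rényi entropy and the omitted data follow a tilted version of the source. Holes in such a summary are therefore not in themselves evidence of an anomaly. On arbitrary sparse logs, a budget makes exact optimization NP-hard, but any fixed additive error is attainable in time that depends only polylogarithmically on the length of the timeline. A price per gap restores exact polynomial-time optimization, and above the critical price it removes the spurious segments.

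Our probabilistic results are asymptotic. They do not cover rates that vanish with $n$, a growing number of event types, budgets of order $\ln n$, or sublinear budgets of size $n^{1-o(1)}$. The first of these cases is the most relevant to very sparse logs, and we leave it open.
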